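# Multiplier Methods with Homogeneous Penalty Functions and Partial Elimination of Degenerate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas proved that, on regular problems, the quadratic multiplier method with partial elimination of constraints reduces the error by a factor $O(1/c)$, where $c$ is the penalty parameter. We extend this estimate to a class of homogeneous penalty functions, without linear independence or strict complementarity. We assume Lipschitz Hessians, an error bound for the retained constraints, and exact minimization near the solution. The initial multiplier is taken near one that satisfies a second-order sufficient condition and, for the exponential penalty, has maximal support. For large $c$, the exponential and logarithmic–quadratic methods with parameters inversely proportional to the multipliers converge linearly, with factors $O(c^{-1}\log c)$ and $O(c^{-1/2})$. These factors are exact in order on every such problem that has no strictly complementary multiplier. Power penalties with exponent $1+1/q$, $q>1$, converge locally with order at least $q$ for every fixed $c>0$.

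**Key Words.** Multiplier methods, nonquadratic penalty functions, degenerate constraints, second-order sufficiency, rate of convergence.

## 1. Introduction

Consider the problem

$$\begin{aligned}&\text{minimize } f(x),\\ &\text{subject to } g_i(x)=0,\ i\in E,\qquad g_i(x)\le 0,\ i\in I,\qquad x\in X,\end{aligned}\tag{1}$$

where $E$ and $I$ partition $\{1,\dots,m\}$ and

$$X=\{x\in R^n: l_j(x)\le 0,\ j=1,\dots,r\}.\tag{2}$$

A multiplier method with partial elimination replaces the constraints on $g$ by penalty terms and retains $x\in X$ in each minimization. A retained equation is written in (2) as two inequalities. Two instances motivate this format.

**Example 1.1.** *Regular Equality Constraints.* Suppose that all constraints are equations, with linearly independent gradients at a point $\bar x$ that satisfies the second-order sufficient condition. Let $\bar y$ be the multiplier of the eliminated constraints. Bertsekas (Ref. 1, Proposition 3.1) showed that, for $y$ in a bounded set and $c$ large, the quadratic method produces a locally unique minimizer $x$ and a new multiplier $y^+$ with

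$$\|x-\bar x\|+\|y^+-\bar y\|\le K\|y-\bar y\|/c.\tag{3}$$

**Example 1.2.** *Polyhedral Cost Terms.* Let $\gamma$ be a polyhedral convex function. The approximation procedure of Ref. 1 for minimizing $f(x)+\gamma[G(x)]$ amounts to minimizing $f(x)+z$ over $(x,u,z)$, with $u=0$ eliminated and $(G(x)-u,z)\in\operatorname{epi}\gamma$ retained. The retained constraints are nonlinear and may have dependent gradients.

For the quadratic penalty, much more than (3) is now known. Fernández and Solodov (Ref. 2) obtained linear convergence under second-order sufficiency alone, with all constraints eliminated. For equations, a noncritical multiplier is enough (Ref. 3). Hang and Sarabi (Refs. 4–5) treat composite problems with a retained polyhedral set, and Rockafellar (Ref. 6) works under strong variational sufficiency. These papers allow inexact minimization, which we do not consider.

Other penalties are used for two reasons. Power penalties give higher-order convergence on convex problems with suitable growth (Ref. 7). Exponential and logarithmic penalties (Refs. 8–10) keep the subproblems twice differentiable when inequalities are present. For nonlinear programs, the local rate results known to us for the latter penalties, such as those of Refs. 11–13, rest on linear independence and strict complementarity. The second assumption matters. On the problem of minimizing $t^2/2$ subject to $t\le0$, the exponential method described in Ref. 1 gives $y^+=y\exp(-cy^+)$, which converges sublinearly (compare Ref. 14).

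We show that this loss does not occur for a class of penalties that are homogeneous in the constraint value and the multiplier. Under second-order sufficiency and an error bound for $X$, the error after one iteration on problem (1) is at most a constant times the error on the scalar problem just mentioned. We also prove a matching lower bound, which determines when the factor $1/c$ survives. The results contain the estimate (3). Even for the quadratic penalty they add to Refs. 2–6, since the retained constraints may be nonlinear and degenerate, and their multipliers in the second-order condition may depend on the direction.

## 2. Approximation by Homogeneous Penalty Functions

Fix $q\ge1$. Let $\Phi:R\to[0,\infty)$ be continuous and nondecreasing, with $\Phi(0)=1$, and put $\psi(s)=\int_0^s\Phi$. We assume that, for some $B\ge1$,

$$|\Phi(s)-1|\ge |s|^{1/q}/B,\qquad s\ge-1,\tag{4}$$

$$|\Phi(s)-1|\le B|s|^{1/q},\qquad |s|\le1,\tag{5}$$

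$$|s|\,\Phi(s)\le B,\qquad s\le0.\tag{6}$$

We also assume that $\Phi$ is of one of two types. It is *moderate* if $\Phi(s)/s^{1/q}$ has a finite limit $\beta$ as $s\to\infty$. It is *steep* if it is not moderate, is everywhere positive, and satisfies $\Phi(s)\le B[1+\psi(s)]$ for $s\ge0$.

For a constraint value $t$, a scalar multiplier $\lambda$, and $c>0$, define

$$p^i_c(t,\lambda)=\lambda t+\tfrac{q}{q+1}c^{1/q}|t|^{1+1/q},\qquad i\in E,\tag{7}$$

$$p^i_c(t,\lambda)=(\lambda^{q+1}/c)\,\psi(ct/\lambda^q),\qquad i\in I,\quad\lambda>0.\tag{8}$$

For moderate $\Phi$, we extend (8) to $\lambda=0$ by its limit $\beta\frac q{q+1}c^{1/q}\max\{0,t\}^{1+1/q}$. These functions are convex and continuously differentiable in $t$. At $t=0$ they have value $0$ and slope $\lambda$. They are homogeneous in the sense that $p^i_c(\alpha^qt,\alpha\lambda)=\alpha^{q+1}p^i_c(t,\lambda)$ for $\alpha>0$.

Let $Y$ be the set of $y\in R^m$ whose coordinates in $I$ are nonnegative if $\Phi$ is moderate, and positive if $\Phi$ is steep. Given $y\in Y$, an iteration near a point $\bar x$ finds a solution $x$ of

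$$\begin{aligned}&\text{minimize } F(x)=f(x)+\sum_{i=1}^m p^i_c[g_i(x),y_i],\\&\text{subject to } x\in X,\qquad \|x-\bar x\|\le\epsilon,\end{aligned}\tag{9}$$

and forms $y^+\in Y$ by

$$y_i^+=\nabla_tp^i_c[g_i(x),y_i],\qquad i=1,\dots,m.\tag{10}$$

For $i\in I$ and $y_i>0$, this reads $y_i^+=y_i\Phi(cg_i(x)/y_i^q)$.

For $a>0$, let $\rho(a)\in(0,1]$ be the unique solution of $\rho=\Phi(-a\rho)$, and put

$$\omega_c(\lambda)=\lambda\,\rho(c\lambda^{1-q})\quad(\lambda>0),\qquad \omega_c(0)=0.\tag{11}$$

Thus $\omega_c(\lambda)$ solves $\omega=\lambda\Phi(-c\omega/\lambda^q)$. It is the multiplier obtained from $\lambda$ by one iteration on the problem of minimizing $t^2/2$ subject to $t\le0$. When $q=1$, we have $\omega_c(\lambda)=\rho(c)\lambda$.

**Example 2.1.** *Quadratic and Power Penalties.* The function
$$\Phi(s)=\max\{0,\,1+\operatorname{sgn}(s)|s|^{1/q}\}$$
is moderate, and $\omega_c(\lambda)\le\lambda^q/c$. The value $q=1$ gives the usual method of multipliers. Larger values give methods of the kind studied in Ref. 7.

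**Example 2.2.** *Exponential Penalty.* Let $q=1$ and $\Phi(s)=e^s$, which is steep. This is the exponential method with parameter $c/y_i$ for the $i$th constraint, a rule examined for linear programs by Tseng and Bertsekas (Ref. 8). Here $\rho(c)\sim(\log c)/c$. Replacing $e^s$ by $1+s$ for $s\ge0$ gives a moderate function with the same $\rho$.

**Example 2.3.** *Logarithmic–Quadratic Penalties.* Let $q=1$. The penalty of Ben-Tal and Zibulevsky (Ref. 9) has $\Phi(s)=1+s$ for $s\ge-1/2$ and $\Phi(s)=-1/(4s)$ otherwise. Then $\rho(c)=1/(2\sqrt c)$ for $c\ge1$. In the method of Auslender, Teboulle, and Ben-Tiba (Ref. 10), $\Phi$ is the inverse of $z\mapsto\alpha_1(z-1)+\alpha_2(1-1/z)$ on $z>0$, with $\alpha_1,\alpha_2>0$. Then $\rho(c)\sim\sqrt{\alpha_2/c}$. Both functions are moderate and positive.

The next lemma collects the scalar facts that we need.

**Lemma 2.1.** Write $u=|ct|^{1/q}$ and $z=\nabla_tp^i_c(t,\lambda)$.

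(a) If $i\in E$ or $t\ge0$, then $|z-\lambda|\ge u/B$. If $i\in I$ and $t\le0$, then

$$\lambda-z\ge\min\{u,\lambda\}/B,\qquad c|t|z\le B\lambda^{q+1}.\tag{12}$$

(b) We have $|z-\lambda|\le B'u$. The constant $B'$ depends only on $\Phi$ and, if $i\in I$ and $\Phi$ is steep, on an upper bound for $u/\lambda$.

(c) Let $i\in I$. Then $\omega_c(\lambda)\le\max\{z,|t|\}$. If $t\le0$, then $\min\{z,|t|\}\le\omega_c(\lambda)$.

(d) The function $\omega_c$ is nondecreasing, and $\omega_c(\alpha\lambda)\le\alpha^q\omega_c(\lambda)$ for $\alpha\ge1$. Also, $\rho(a)\le\sqrt{B/a}$. The function $a\rho(a)$ is nondecreasing, and it is bounded if and only if $\Phi$ has a zero.

**Proof.** For $i\in E$, we have $|z-\lambda|=u$. For $i\in I$ and $\lambda>0$, put $s=ct/\lambda^q$, so that $z=\lambda\Phi(s)$ and $u=\lambda|s|^{1/q}$. Part (a) follows from (4), (6), and the inequality $\Phi(s)\le1-1/B$ for $s\le-1$. The ratio $|\Phi(s)-1|/|s|^{1/q}$ is bounded on bounded sets, and on all of $R$ if $\Phi$ is moderate. This gives (b). Part (c) holds because $z$ is nondecreasing in $t$ and equals $\omega_c(\lambda)$ at $t=-\omega_c(\lambda)$. The case $\lambda=0$ follows by passing to the limit.

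For (d), note that $\lambda\Phi(-c\omega/\lambda^q)$ is nondecreasing in $\lambda$ and nonincreasing in $\omega\ge0$. At the pair $(\alpha\lambda,\alpha^q\omega_c(\lambda))$, it equals $\alpha\omega_c(\lambda)\le\alpha^q\omega_c(\lambda)$. This proves the assertions on $\omega_c$. The number $s=a\rho(a)>0$ solves $s=a\Phi(-s)$. Hence it is nondecreasing in $a$, and $s^2\le aB$ by (6). If $\Phi(-s_0)=0$, then $s<s_0$. Conversely, if $s\le s_0$ for all $a$, then $a\Phi(-s_0)\le s_0$ for all $a$, so $\Phi(-s_0)=0$. □

## 3. Convergence Analysis: Partial Elimination of Degenerate Constraints

Let $\bar x$ be feasible for (1). Discarding inactive retained constraints, we take $l(\bar x)=0$. We make two standing assumptions.

**(A1)** The functions $f,g_i,l_j$ have Lipschitz continuous Hessians near $\bar x$.

**(A2)** For some $\tau>0$ and all $x$ near $\bar x$, we have $\operatorname{dist}(x,X)\le\tau\sum_j\max\{0,l_j(x)\}$.

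We shall use Hoffman's bound (Ref. 15): the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the largest violation, and the constant depends only on the coefficient matrix. It gives (A2) for affine $l$. It also gives (A2) in Example 1.2, where one need only move $(u,z)$. In Example 1.1, (A2) follows from the implicit function theorem. Nothing of this kind is assumed for $g$.

Let $L(x,y,\mu)=f(x)+y'g(x)+\mu'l(x)$, and let $N=\{i\in I:g_i(\bar x)<0\}$. Denote by $\mathcal M$ the set of $(y,\mu)$ with

$$\nabla_xL(\bar x,y,\mu)=0,\qquad \mu\ge0,\qquad y_i\ge0\ (i\in I),\qquad y_i=0\ (i\in N).\tag{13}$$

Its projection $M$ on the $y$-space is a polyhedron, which we assume nonempty. We call its elements multipliers and write $d(y)=\operatorname{dist}(y,M)$. Put

$$P=\{i\in I: y_i>0\text{ for some }y\in M\},\qquad D=I\setminus(N\cup P),\qquad A=E\cup P\cup D.$$

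A multiplier is *maximal* if its coordinates in $P$ are all positive. By convexity, maximal multipliers are dense in $M$. A strictly complementary multiplier for the eliminated constraints exists exactly when $D=\emptyset$.

Let $C$ be the cone of directions $h$ such that

$$\nabla f(\bar x)'h\le0,\quad \nabla g_i(\bar x)'h=0\ (i\in E),\quad\nabla g_i(\bar x)'h\le0\ (i\in P\cup D),\quad\nabla l(\bar x)'h\le0.$$

We call $y\in M$ *sufficient* if, for each nonzero $h\in C$, there is a $\mu$ with

$$(y,\mu)\in\mathcal M,\qquad h'\nabla^2_{xx}L(\bar x,y,\mu)h>0.\tag{14}$$

The classical second-order sufficient condition is the special case in which one $\mu$ serves for all $h$.

Finally, a set $\Lambda\subset Y$ is *admissible* if it is bounded and, when $\Phi$ is steep, the coordinates $y_i$, $i\in P$, are bounded away from zero on $\Lambda$. Every compact subset of $Y$ is admissible. We read $d(y)^{q-1}$ as $1$ when $q=1$.

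**Proposition 3.1.** Let $\underline c>0$, and consider either of the following cases.

(a) A multiplier $y^*$ is sufficient, and also maximal if $\Phi$ is steep. The set $\Lambda$ is the intersection of $Y$ with a small enough ball around $y^*$.

(b) Every multiplier is sufficient, and $\Lambda$ is any admissible set.

Then there are positive scalars $\epsilon,c^*,K$ such that, whenever

$$y\in\Lambda,\qquad c\ge\max\{\underline c,\ c^*d(y)^{q-1}\},\tag{15}$$

every solution $x$ of (9) satisfies $\|x-\bar x\|<\epsilon$ and

$$\|x-\bar x\|+d(y^+)\le K\omega_c(d(y)),\tag{16}$$

$$\|y^+-y\|\le Kd(y).\tag{17}$$

In Example 1.1, $M$ is a single point, and case (b) with the quadratic penalty gives (3). Uniqueness of $x$ cannot be asserted in the present generality. For instance, take $f=x_1x_2$, the equation $x_1+x_2=0$, $X=\{x\ge0\}$, and $q=1$. Then (9) has two solutions for every small $y<0$.

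The next result shows that the function $\omega_c$ cannot be improved. Let $e(y)=\max_{i\in D}y_i$, with $e(y)=0$ if $D=\emptyset$. Let $d_A(y)$ be the distance to $M$ after the coordinates of $y$ in $N$ are set to zero.

**Proposition 3.2.** In case (a), let $y^*$ be maximal. The ball and the constants can be chosen so that, under (15),

$$K^{-1}\left[\frac{d_A(y)^q}{c}+\omega_c(e(y))\right]\le\|x-\bar x\|+d(y^+)\le K\left[\frac{d(y)^q}{c}+\omega_c(e(y))\right].\tag{18}$$

If $D\ne\emptyset$ and $\Phi$ is everywhere positive, they can also be chosen so that, for some $\theta\in(0,1)$, the inequality $e(y)\ge\theta d(y)$ implies

$$e(y^+)\ge\theta d(y^+),\qquad d(y^+)\ge\omega_c(d(y))/K.\tag{19}$$

Now let $x^{(k)}$ and $y^{(k+1)}$ be obtained from $y^{(k)}$ by (9)–(10), with parameter $c_k$.

**Proposition 3.3.** There are positive $\epsilon,c^*,K$ with the following property. In case (a), let $y^{(0)}\in Y$ be close enough to $y^*$, and let $c_k\ge\max\{\underline c,c^*d(y^{(0)})^{q-1}\}$ for all $k$. In case (b), let $y^{(0)}\in\Lambda$, and let $c_k\ge c^*$ for all $k$. Then $x^{(k)}\to\bar x$, the sequence $y^{(k)}$ converges to some $y^\infty\in M$, and

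$$\|x^{(k)}-\bar x\|+\|y^{(k+1)}-y^\infty\|\le K\omega_{c_k}(\|y^{(k)}-y^\infty\|),\qquad k\ge1.\tag{20}$$

For large fixed $c$, the methods of Examples 2.2 and 2.3 therefore converge linearly, with factors $O(c^{-1}\log c)$ and $O(c^{-1/2})$. If $D\neq\emptyset$, then (19) shows that these orders are attained at every iteration, for an open set of starting points near $y^*$. More generally, let $q=1$. By (18) and Lemma 2.1(d), the bound $Kd(y)/c$ holds near a sufficient maximal multiplier *if and only if $D=\emptyset$ or $\Phi$ has a zero*. For $q>1$, the method of Example 2.1 converges locally with order at least $q$ for any fixed $c>0$.

The proofs require three lemmas. As in Ref. 2, we bound the multiplier step by means of a uniform growth condition and then apply an error bound, here a version of the one in Ref. 16. Two additional difficulties arise. The multipliers of the retained constraints need not be near any $\mu$ satisfying (14). Also, $\psi$ may be unbounded below, so comparison of function values does not bound the step uniformly in $c$. Lemmas 3.2 and 3.3 address these points.

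From now on, $w=x-\bar x$ and $t_i=g_i(x)$. The letter $K$ denotes constants independent of $x,y,c$ and of the quantities $\bar y,\delta$ below. Note that $|t_i|\le K\|w\|$ for $i\in A$.

**Lemma 3.1.** The sufficient multipliers form a relatively open subset of $M$. In particular, if one exists, then a maximal one exists. For every compact set $M_0$ of sufficient multipliers, there are $\kappa,\eta,K_0>0$ and a neighborhood of $\bar x$ such that

$$f(x)-f(\bar x)+\sum_{i\in A}\bar y_it_i\ge\kappa\|w\|^2-K_0\sum_{i\in A}v_i(t_i)^2\tag{21}$$

for all $\bar y\in M_0$ and all $x\in X$ in that neighborhood. Here $v_i(t)=|t|$ if $i\in E$ or $\bar y_i\ge\eta$, and $v_i(t)=\max\{0,t\}$ otherwise.

**Proof.** If $(\bar y,\mu)\in\mathcal M$ and $y\in M$, Hoffman's bound gives $\mu(y)$ with

$$(y,\mu(y))\in\mathcal M,\qquad\|\mu(y)-\mu\|\le K\|y-\bar y\|.\tag{22}$$

Let $\bar y$ be sufficient. By compactness, there are finitely many $\mu$ for which the maximum of the forms in (14) has a positive lower bound on the unit vectors of $C$. By (22), this persists for multipliers near $\bar y$, which proves openness.

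Suppose that the assertion (21) is false. Then there are $\bar y^{(k)}\in M_0$ and $x^{(k)}\in X\setminus\{\bar x\}$, with $x^{(k)}\to\bar x$, that violate it for $\kappa=\eta=1/k$ and $K_0=k$. We may assume that $\bar y^{(k)}\to\bar y\in M_0$ and $w^{(k)}/\|w^{(k)}\|\to h$. Take any $\mu$ with $(\bar y,\mu)\in\mathcal M$. Since $l(x^{(k)})\le0$, the left side of (21) is at least

$$L(x^{(k)},\bar y^{(k)},\mu(\bar y^{(k)}))-f(\bar x)=\tfrac12\|w^{(k)}\|^2\,[h'\nabla_{xx}^2L(\bar x,\bar y,\mu)h+o(1)].$$

It follows that $h'\nabla^2_{xx}L(\bar x,\bar y,\mu)h\le0$ for every such $\mu$, and that each $v_i$ is $o(\|w^{(k)}\|)$. Hence $\nabla g_i(\bar x)'h\le0$ for $i\in A$, with equality if $i\in E$ or $\bar y_i>0$. Also, $\nabla l(\bar x)'h\le0$. Dividing the violated inequality by $\|w^{(k)}\|$ now gives $\nabla f(\bar x)'h\le0$. Thus $h\in C$, which contradicts the sufficiency of $\bar y$. □

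**Lemma 3.2.** There are $K,\zeta_0>0$ and a neighborhood of $\bar x$ with the following property. Let $y\in Y$ and $c>0$, and let $x$ be a local minimizer of $F$ over $X$ in that neighborhood. Put

$$R=1+\|y^+\|,\qquad\nu=\sum_{i\in N}y_i^+,\qquad\zeta=R\|w\|+\nu,$$

and let $\zeta_i=\zeta$ for $i\in E$ and $\zeta_i=\min\{\zeta,y_i^+\}$ for $i\in I$. Then

$$d(y^+)\le K\zeta.\tag{23}$$

If $\zeta\le\zeta_0$, there is a $\tilde y\in M$ with $|\tilde y_i-y_i^+|\le K\zeta_i$ for all $i$, such that both $z=y^+$ and $z=\tilde y$ satisfy

$$f(x)-f(\bar x)+\sum_{i\in A}z_it_i\le K\Big[\zeta\|w\|^2+\nu\|w\|+\sum_{i\in A}\zeta_i|t_i|\Big].\tag{24}$$

**Proof.** We have $\nabla F(x)=\nabla f(x)+\nabla g(x)y^+$, so $F$ has a Lipschitz constant $k\le KR$ near $x$. By the exact penalty principle (Ref. 17, Proposition 2.4.3), $x$ is an unconstrained local minimizer of $F+k\operatorname{dist}(\cdot,X)$. By (A2), it is also a local minimizer of $F+k\tau\sum_j\max\{0,l_j\}$. The first-order condition for this function gives $\mu\ge0$ with

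$$\nabla_xL(x,y^+,\mu)=0,\qquad\mu'l(x)=0,\qquad\|\mu\|\le KR.$$

Thus $(y^+,\mu)$ violates (13) by at most $K\zeta$, and Hoffman's bound gives (23).

Append to (13) the equations $y_i=0$ for those $i\in I$ with $y_i^+\le\zeta$, and $\mu_j=0$ for those $j$ with $l_j(x)<0$. The violation is still at most $K\zeta$. Only finitely many systems arise in this way. For each inconsistent one, the least possible violation is positive, because it is the attained value of a linear program. So our system is consistent if $\zeta_0\le1$ is small enough, and it then has a solution $(\tilde y,\tilde\mu)$ within $K\zeta$ of $(y^+,\mu)$. The appended equations give $|\tilde y_i-y_i^+|\le K\zeta_i$ and $\tilde\mu'l(x)=0$.

The function $L^+=L(\cdot,y^+,\mu)$ is stationary at $x$, and $\tilde L=L(\cdot,\tilde y,\tilde\mu)$ is stationary at $\bar x$. By (A1),

$$L^+(x)-L^+(\bar x)=-\tfrac12w'\nabla^2L^+(\bar x)w+O(R\|w\|^3),$$

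$$\tilde L(x)-\tilde L(\bar x)=\tfrac12w'\nabla^2\tilde L(\bar x)w+O(R\|w\|^3).$$

The two Hessians differ by $O(\zeta)$. On the left, the terms in $l$ vanish, and the terms with $i\in N$ contribute $O(\nu\|w\|)$. Addition yields

$$2[f(x)-f(\bar x)]+\sum_{i\in A}(y_i^++\tilde y_i)t_i=O(\zeta\|w\|^2+\nu\|w\|),$$

and (24) follows. □

**Lemma 3.3.** Let $M_0$ be a compact set of sufficient multipliers, let $\Lambda$ be admissible, and let $\underline c,\bar\delta>0$. There are $\epsilon>0$, $c^*\ge1$, and $K$ with the following property. Suppose that $y\in\Lambda$, $\bar y\in M_0$, and

$$\|y-\bar y\|\le\delta,\qquad0<\delta\le\bar\delta,\qquad c\ge\underline c,\qquad a:=c\delta^{1-q}\ge c^*.$$

Let $x$ solve (9), and put $J=\{i\in P\cup D: t_i<0,\ y_i\le2B\delta\}$. Then $\|w\|<\epsilon$ and

$$\|w\|\le K\delta/\sqrt a,\qquad\nu\le K\delta^2/a,\qquad\|y^+-y\|\le K\delta,\tag{25}$$

$$(y_i^+-\bar y_i)t_i\le K\delta^2/a\quad(i\in A),\qquad |t_i|\le K\delta/a\quad(i\in A\setminus J).\tag{26}$$

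**Proof.** Take $\kappa,\eta,K_0,v_i$ from Lemma 3.1, and note that $\delta^q/c=\delta/a$. Choose $\epsilon$ so that the preceding lemmas apply on the ball in (9), and so that $g_i\le g_i(\bar x)/2$ there for $i\in N$. Let $\epsilon'$ be the largest value of $|g_i|$, $i\in A$, on this ball. We can arrange that

$$\min\{|ct|^{1/q},\eta\}\ge4BK_0|t|\qquad\text{for }|t|\le\epsilon'.\tag{27}$$

For $q>1$, it suffices to decrease $\epsilon$, since $c\ge\underline c$. For $q=1$, we also take $c^*\ge4BK_0$.

*Step 1: A scalar inequality.* Fix $i\in A$ and $0<|t|\le\epsilon'$. Write $u=|ct|^{1/q}$, $z=\nabla_tp_c^i(t,y_i)$, and $\phi_i(t)=\operatorname{sgn}(t)(z-\bar y_i)$. By convexity of the penalty,

$$\phi_i(t)\ge|z-y_i|-\delta\ge-\delta.\tag{28}$$

We claim that

$$|t|\phi_i(t)\ge2K_0v_i(t)^2-K\min\{\delta|t|,\delta^2/a\}.\tag{29}$$

Let $K_1\ge4B$ be a constant, specified below. If $u\le K_1\delta$, then $|t|\le K\delta/a$, and (29) follows from (28). For $u>K_1\delta$, there are three cases.

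(i) Let $i\in E$ or $t>0$. Lemma 2.1(a) gives $\phi_i(t)\ge u/(2B)$, and (27) gives (29).

(ii) Let $i\in I$, $t<0$, and $\bar y_i\ge\eta$. If $\delta\le\eta/(4B)$, then (12), (28), and $y_i\ge\eta-\delta$ give
$$\phi_i(t)\ge\min\{u,\eta\}/B-2\delta\ge\min\{u,\eta\}/(2B).$$
If $\delta>\eta/(4B)$, then $z\le By_i^{q+1}/u^q\le\eta/2$, provided that $K_1$ is large enough. Hence $\phi_i(t)\ge\eta/2$. In both situations, (27) gives (29).

(iii) Let $i\in I$, $t<0$, and $\bar y_i<\eta$, so that $v_i(t)=0$. If $y_i>2B\delta$, then $\phi_i(t)\ge0$ by (12) and (28). Otherwise, (12) gives $|t|\phi_i(t)\ge-|t|z\ge-K\delta^2/a$. Together with (28), this proves (29).

*Step 2: Estimates with a logarithmic loss.* Put $G_i=p^i_c(t_i,y_i)-\bar y_it_i$ and $b=1+\log a$. Dividing (29) by $|t|$ and integrating, we obtain

$$G_i-K_0v_i(t_i)^2\ge-K\int_0^{|t_i|}\min\{\delta,\delta^2/(a\xi)\}\,d\xi.\tag{30}$$

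For $i\in N$, we have $y_i\le\delta$. By (12), the slope of $p_c^i(\cdot,y_i)$ is at most $K\delta^2/a$ to the left of $g_i(\bar x)/2$. This proves the bound on $\nu$. Combined with $F(x)\le F(\bar x)$ and (21), it also gives

$$\kappa\|w\|^2+\sum_{i\in A}[G_i-K_0v_i(t_i)^2]\le K\delta^2\|w\|/a.\tag{31}$$

The integral in (30) is at most $\delta|t_i|$, so (31) yields $\|w\|\le K\delta$. The integral is therefore at most $K\delta^2b/a$, and a second use of (31) yields

$$\|w\|^2\le K\delta^2b/a,\qquad G_i\le K\delta^2b/a\quad(i\in A).\tag{32}$$

For large $c^*$, we thus have $\|w\|<\epsilon$, and Lemma 3.2 applies.

Let $i\in A\setminus J$. By (28) and Lemma 2.1(a), $\phi_i(t)\ge\delta$ whenever $t$ has the sign of $t_i$ and $|t|\ge(2B)^q\delta/a$. Since $\phi_i\ge-\delta$ everywhere,

$$\min\{G_i,\ (y_i^+-\bar y_i)t_i\}\ge\delta|t_i|-K\delta^2/a,\qquad i\in A\setminus J.\tag{33}$$

In particular, $|t_i|\le K\delta b/a$ and $c|t_i|\le Kb$ for these indices.

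We next show that $|y_i^+|\le Kb$ for $i\in E\cup P$. If $i\in P$ and $t_i\le0$, then $0\le y_i^+\le y_i$. Otherwise $i\notin J$, and Lemma 2.1(b) gives the bound unless $i\in P$ and $\Phi$ is steep. In that case,
$$y_i^{q+1}\psi(ct_i/y_i^q)=cG_i+c\bar y_it_i\le Kb,$$
and the bound follows from admissibility and $\Phi\le B(1+\psi)$.

The coordinates of $y^+$ in $D\cup N$ are at most $d(y^+)$. Hence (23) gives

$$R\le K\Big[1+\sum_{i\in E\cup P}|y_i^+|\Big]+KR\|w\|.\tag{34}$$

For large $c^*$, the last term is at most $R/2$. We conclude that $R\le Kb$ and $\zeta\le K\delta b^{3/2}/\sqrt a$. Increasing $c^*$ once more ensures that $\zeta\le\zeta_0$.

*Step 3: Removal of the logarithm.* The right side of (24) is at most $K\delta^2/a$. Indeed, $\zeta\|w\|^2$ and the terms with $i\in A\setminus J$ are at most $K\delta^2b^{5/2}a^{-3/2}$, and $b^{5/2}a^{-1/2}$ is bounded. For $i\in J$, (12) gives $\zeta_i|t_i|\le y_i^+|t_i|\le K\delta^2/a$. The term $\nu\|w\|$ has the same bound.

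Subtracting (21) from (24), with $z=y^+$, we obtain

$$\kappa\|w\|^2+\sum_{i\in A}[(y_i^+-\bar y_i)t_i-K_0v_i(t_i)^2]\le K\delta^2/a.$$

By (29), every bracket is at least $-K\delta^2/a$. This proves the bound on $w$ in (25), and then the first part of (26). The second part follows from (33).

It remains to bound $y^+-y$. For $i\in J\cup N$, we have $0\le y_i^+\le y_i\le2B\delta$. For $i\in(E\cup P)\setminus J$, (26) gives $|ct_i|^{1/q}\le K\delta$, so $|y_i^+-y_i|\le K\delta$ by Lemma 2.1(b). Now (34) gives $R\le K$, and (23) gives $d(y^+)\le K\delta$. For $i\in D$, both $y_i$ and $y_i^+$ therefore lie in $[0,K\delta]$. □

By (25), the solutions of (9) lie in any prescribed smaller ball once $c^*$ is large. Thus $\epsilon$ may be decreased, with $K$ unchanged, by increasing $c^*$.

**Proof of Proposition 3.1.** Let $\bar y$ be the point of $M$ nearest to $y$. In case (b), these points lie in a compact subset $M_0$ of $M$. In case (a), Lemma 3.1 provides a compact neighborhood $M_0$ of $y^*$ in $M$ consisting of sufficient multipliers. We take the ball so small that $\Lambda$ is admissible and $\bar y\in M_0$.

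If $d(y)=0$, Lemma 3.3 with $\delta\downarrow0$ gives $x=\bar x$ and $y^+=y$. Otherwise, apply it with $\delta=d(y)$. This proves (17), as well as

$$R\le K,\qquad\zeta\le K(\|w\|+\nu)\le K\delta/\sqrt a.$$

The multiplier $\tilde y$ of Lemma 3.2 is within $K\delta$ of $y$. It therefore lies in a fixed compact set of sufficient multipliers, after we shrink the ball in case (a). Let $\tilde\kappa,\tilde\eta,\tilde v_i$ be given by Lemma 3.1 for this set and for $\tilde y$. For large $c^*$, that lemma applies at $x$. Together with (24) for $z=\tilde y$, it gives

$$\tilde\kappa\|w\|^2\le K\Big[\sum_{i\in A}\tilde v_i(t_i)^2+\zeta\|w\|^2+\nu\|w\|+\sum_{i\in A}\zeta_i|t_i|\Big].\tag{35}$$

Put
$$\sigma=\delta/a+\sum_{i\in J}\min\{y_i^+,|t_i|\}.$$
Then $\nu\le K\sigma$. We claim that $\tilde v_i(t_i)\le K\sigma$ and $\zeta_i|t_i|\le K\sigma\zeta$ for all $i\in A$.

For $i\notin J$, this follows from (26). For $i\in J$, we have
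$$\zeta_i|t_i|\le\min\{y_i^+,|t_i|\}\max\{\zeta,|t_i|\}\le K\sigma\zeta.$$
Moreover, $\tilde v_i(t_i)=0$ for $i\in J$ unless $\tilde y_i\ge\tilde\eta$. In that event, $y_i^+\ge\tilde\eta/2\ge|t_i|$ for large $c^*$, so $\tilde v_i(t_i)\le\sigma$. The claim is proved.

For large $c^*$, the term $\zeta\|w\|^2$ can be absorbed on the left of (35). We obtain $\|w\|^2\le K(\sigma^2+\sigma\|w\|)$. With (23), this yields

$$\|w\|+d(y^+)\le K\sigma.\tag{36}$$

By Lemma 2.1(c)–(d), each term of $\sigma$ with $i\in J$ is at most $\omega_c(y_i)\le(2B)^q\omega_c(\delta)$. Also, $\delta/a\le\omega_c(\delta)/\rho(1)$, since $a\rho(a)\ge\rho(1)$. This proves (16). □

**Proof of Proposition 3.2.** We may assume that $\delta=d(y)>0$. Shrink the ball so that $y_i>2B\delta$ for $i\in P$. Then $J\subset D$. Inequality (36) gives the upper bound in (18), and also

$$\|w\|+d(y^+)\le K_2[\delta/a+e(y^+)]\tag{37}$$

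for some $K_2\ge1$. Lemma 2.1(c), applied to the indices in $D$, gives

$$\omega_c(e(y))\le K[\|w\|+d(y^+)].\tag{38}$$

For $i\in E\cup P$, Lemma 2.1(b) and (26) give $|y_i^+-y_i|\le K(c\|w\|)^{1/q}$. Comparing $y$ with the multiplier nearest to $y^+$, we find

$$d_A(y)^q/c\le K[d(y^+)^q/c+\|w\|+e(y)^q/c].$$

Since $d(y^+)\le K\delta$ and $a\ge1$, the first term in brackets is at most $Kd(y^+)$. Since $e(y)\le\delta$, Lemma 2.1(d) bounds the last term by $\omega_c(e(y))/\rho(1)$. Together with (38), this proves the lower bound in (18).

Now let $D\neq\emptyset$ and $\Phi>0$. Put $\theta=1/(2K_2)$, and suppose that $e(y)\ge\theta\delta$. By Lemma 2.1(d), (37), and (38),

$$\theta^q\delta\rho(a)\le\omega_c(e(y))\le K_3[\delta/a+e(y^+)]$$

for some constant $K_3$. Since $a\rho(a)\to\infty$, a large enough $c^*$ gives

$$e(y^+)\ge\theta^q\delta\rho(a)/(2K_3)\ge\delta/a.$$

Then (37) yields $d(y^+)\le2K_2e(y^+)$. As $d(y^+)\ge e(y^+)$, both parts of (19) follow. □

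**Proof of Proposition 3.3.** Write $d_k=d(y^{(k)})$. In case (a), increase $c^*$ in Proposition 3.1 so that $K\rho(a)\le1/2$ for all $a\ge c^*$. As long as the iterates remain in $\Lambda$, condition (15) holds and

$$d_{k+1}\le d_k/2,\qquad\|y^{(k+1)}-y^{(k)}\|\le Kd_k.$$

The total displacement is at most $2Kd_0$. By induction, the iterates remain in $\Lambda$ if $y^{(0)}$ is close enough to $y^*$. They converge to some $y^\infty\in M$, and

$$d_k\le\|y^{(k)}-y^\infty\|\le2Kd_k.$$

Now (16) and the monotonicity of $\omega_c$ give (20) and $x^{(k)}\to\bar x$.

In case (b), apply Lemma 3.3 to the first iteration, with a fixed maximal $\bar y$ and a fixed $\delta>\sup_\Lambda\|y-\bar y\|$. By (23) and (25), $y^{(1)}$ lies in a fixed bounded set and $d_1\le K/\sqrt{c_0}$.

Suppose that $\Phi$ is steep, that $i\in P$, and that $y_i^+\le\frac12\min\{y_i,\bar y_i\}$ in this iteration. Then $t_i<0$, and (26) gives $c_0|t_i|\le K$. Hence $y_i^+=y_i\Phi(c_0t_i/y_i^q)$ has a fixed positive lower bound.

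The possible points $y^{(1)}$ therefore form an admissible set, and so do the points of $Y$ within a small fixed distance of them. Apply Proposition 3.1(b) to the latter set, using a common $\epsilon$ as permitted by the remark after Lemma 3.3. For large $c^*$, the number $d_1$ is as small as needed, and the preceding induction applies from $k=1$. □

We end with two examples showing that (A2) and the restriction on steep functions cannot be omitted. In both, $n=q=1$, $\bar x=0$, and $C=\{0\}$, so every multiplier is sufficient.

**Example 3.1.** *No Error Bound for $X$.* Minimize $-x^2/2$, with the equation $x=0$ eliminated. Let
$$X=\{0\}\cup\{\pm1/j!:j\ge1\},$$
described by a nonnegative $C^\infty$ function $l$ with this zero set. Then $M=\{0\}$. Fix $c\ge2$, take $\alpha=1/j!<\epsilon$ with $j>c$, and let $y=-c\alpha/2$. The solution of (9) is the point of $X$ nearest to $c\alpha/[2(c-1)]$, which is $\alpha$. Thus $y^+=-y$. By symmetry, the quadratic method has cycles of length two arbitrarily close to $M$.

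**Example 3.2.** *A Steep Function near a Nonmaximal Multiplier.* Minimize $x^2/2$ with $X=R$ and with $x=0$ and $x^2\le0$ eliminated. Then $M=\{0\}\times[0,\infty)$. Take $\Phi(s)=e^s$ and $y=(\alpha,\lambda)$ with $\alpha,\lambda>0$. The inequality $F(x)\le F(0)$ gives

$$(\lambda^2/c)[\exp(cx^2/\lambda)-1]\le\alpha^2/2.$$

For fixed $\alpha$ and $c$, it follows that $x\to0$ as $\lambda\downarrow0$. Therefore $d(y^+)/d(y)=|\alpha+cx|/\alpha\to1$, and (16) fails in every neighborhood of the multiplier $(0,0)$.
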